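# Refining nested block models with unknown mixing patterns: a low-degree threshold at the universal cover of the block graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested stochastic block model is meant to find many small groups without being told how they connect. We study its elementary step in a symmetric setting. Each of $B$ known blocks of equal size is split in two, and adjacent blocks join their halves in one of two ways, chosen at random and hidden. Let $M$ be the matrix of signal-to-noise ratios between blocks. If this mixing pattern is known, recovery begins at the Kesten–Stigum threshold $\|M\|=1$. We show that not knowing it brings in a second threshold, $\rho=1$, where $\rho$ is the norm of $M$ lifted to the universal cover of the block graph. Above it, for every block graph, some block can be split better than chance in polynomial time. Below it, if the block graph is locally tree-like or has uniformly small weights, low-degree polynomials fail on every block. For a random $D$-regular block graph with polynomially many blocks of polynomial size, average degree $\langle k\rangle$ and contrast $\theta<1$, this gives a hard phase $1<\langle k\rangle\theta^2<D/(2\sqrt{D-1})$. In this phase the problem is statistically solvable, and easy when the pattern is known. For the complete block graph we obtain a resolution limit of about $4\theta^4\langle k\rangle^2$ blocks, valid once the number and size of the blocks exceed a power of the logarithm of the network size. The hardness statements concern low-degree polynomials, not arbitrary algorithms.

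## I. Introduction

Statistical inference of the stochastic block model separates the structure of a network from noise, but it limits how many groups can be found. With a flat prior, the minimum description length resolves of order $\sqrt N$ blocks in a sparse network of $N$ nodes [1]. Peixoto [2] raised this to order $N/\ln N$ for assortative blocks by treating the edge counts between blocks as a network with a block model of its own. The resulting nested model has high resolution, presumes no particular mixing pattern, and is fitted by a fast heuristic that refines one level given the level above. This raises the question of whether resolution, generality and speed can be had together.

Detectability theory has mostly considered situations in which ignorance of the pattern does no harm. For a bounded number of blocks, efficient recovery is possible above the Kesten–Stigum threshold [3–6], and the few parameters can be learned or enumerated. Sharp results for many blocks [7] concern the planted partition, whose pattern is known in advance. Studies of hierarchical detectability [8] treat a few blocks. At high resolution, however, the pattern is itself a large hidden object.

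Here we show that ignorance of the pattern moves the computational threshold, and we find where it moves. We consider one symmetric two-way refinement, in which the pattern is a sign on each link of the block graph. On a tree these signs are irrelevant, since they can be removed by renaming the halves of each block. Around a cycle they cannot be removed. We give an algorithm that uses all the signal available on the tree obtained by unrolling the cycles, which is the universal cover. We then prove that polynomials of low degree can use no more, provided the block graph is locally tree-like or its weights are uniformly small. For these block graphs, the cost of not knowing the pattern is exactly the ratio between two spectral radii, that of the block graph and that of its cover. This ratio can be arbitrarily large.

The closest earlier work is by Lei, Zhang and Zhu [9]. They showed that in a multilayer network whose layers are assortative or disassortative at random, the signal available to low-degree tests grows as the square root of the number of layers, up to logarithmic factors. Kawamoto [10] argued that expectation-maximization can fail above the Kesten–Stigum threshold. For known parameters, the criterion $\|M\|=1$ is familiar from inhomogeneous spiked matrices [11, 12]. Our algorithm adapts the self-avoiding walks and color coding of Hopkins and Steurer [13, 14]. Our lower bound uses the low-degree estimation framework of Schramm and Wein [15] and the dual method of Sohn and Wein [16]. Its walk counts are related to those for random signings [17] and random matrices [18].

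Section II defines the model and states the results. Section III gives the algorithm and Sec. IV the lower bound. Section V derives the phase diagram for regular block graphs and the resolution limit. We end with a discussion.

## II. Refinement model

### A. Definition

There are $N=nB$ nodes, divided into $B$ known blocks of size $n$. Each node has a hidden label $x_i=\pm1$, which specifies its half of the block. Each pair of distinct blocks has a hidden sign $\sigma_{rs}=\sigma_{sr}=\pm1$, and $\sigma_{rr}=1$. All hidden variables are independent and uniform. Given them, edges appear independently, and for $i$ in block $r$ and $j$ in block $s$,

$$
P(A_{ij}=1\mid x,\sigma)=\pi_{ij}=p_{rs}(1+\theta_{rs}h_{ij}),\qquad h_{ij}=\sigma_{rs}x_ix_j. \tag{1}
$$

We call $\sigma$ the *pattern*. The prior of Ref. [2] likewise gives the two signs equal probability. The symmetric matrices of densities $p_{rs}$ and contrasts $\theta_{rs}$ are known.

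Throughout, $n\to\infty$, $p_{\max}=\max p_{rs}\to0$, and $0\le\theta_{rs}\le\theta_*$ for a fixed $\theta_*<1$. We fix $\varepsilon\in(0,1)$. Constants $c,C>0$ may depend on $\varepsilon$, $\theta_*$ and other fixed parameters, but not on $n$ or $B$.

The signal-to-noise matrix is

$$
M_{rs}=n\,p_{rs}\theta_{rs}^2,\qquad \lambda=\|M\|.
$$

The *block graph* $\Gamma$ has a *link* between $r\ne s$ whenever $M_{rs}>0$. A *walk* is a sequence of blocks in which each step crosses a link or stays put. Its weight $M(w)$ is the product of $M$ over its steps. Erasing all stays and then all immediate reversals turns a walk into a *reduced* walk.

The universal cover of a component of $\Gamma$ is the tree of reduced walks from a base block. Copying the entries of $M$, including the diagonal, to these trees gives an operator $\tilde M$. We set

$$
\rho=\|\tilde M\|.
$$

### B. Detectability

We say that block $o$ *can be split* in a given time if the following holds. For every $\delta>0$ there are $c>0$ and a randomized algorithm with that running time whose output $y\in\{\pm1\}^n$ satisfies $|\sum_{i\in o}x_iy_i|\ge cn$ with probability at least $1-\delta$, for large $n$.

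The corresponding quantity for polynomials is

$$
\mathrm{Corr}_K(o)=\sup_{\deg f\le K}\frac{\mathbb E[f(A)\,x_1x_2]}{\sqrt{\mathbb E f(A)^2}},
$$

where $1,2$ are distinct nodes of $o$. The value $K=\infty$ allows all estimators. The vanishing of $\mathrm{Corr}_K$ for $K\gg\ln N$ is the standard evidence of computational hardness in block models [7, 16].

**Theorem 1.** *Let $\Gamma$ be arbitrary and $\rho\ge1+\varepsilon$. Then some block $o$ can be split in time $N^{O(1)}$ without knowledge of $\sigma$, and $\mathrm{Corr}_K(o)\ge c$ for some $K=O(\ln n)$.*

**Theorem 2.** *There is $C=C(\varepsilon,\theta_*)$ such that the following holds for large $n$. Let $\rho\le1-\varepsilon$ and $K\ge C$, and suppose that either*

*(i) every ball of radius $C\ln K$ in $\Gamma$ contains at most one cycle, or*

*(ii) $M_{rs}\le K^{-C}$ for all $r\ne s$.*

*Then $\mathrm{Corr}_K(o)^2\le K^C/n$ for every block $o$.*

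These should be compared with the Kesten–Stigum threshold $\lambda=1$.

**Theorem 3.**

*(a) If $\lambda\le1-\varepsilon$, then $B^{-1}\sum_r\mathrm{Corr}_\infty(r)^2\le C/n$, even if $\sigma$ is given.*

*(b) If $\lambda\ge1+\varepsilon$, $\ln B\le n^{1/3}$ and $\sigma$ is given, then some block can be split in time $N^{O(1)}$.*

*(c) Let $S$ be a given connected set of blocks spanning $m\le n^{1/3}$ links, whose submatrix satisfies $\|M_S\|\ge1+\varepsilon$. Then some block of $S$ can be split in time $e^{O(m)}N^{O(1)}$ without knowledge of $\sigma$.*

Part (a) is proved in Appendix B, and parts (b) and (c) in the next section.

## III. Inference algorithm

### A. Sums over paths

Call a walk *even* if it crosses each link an even number of times. The unknown signs cancel along such a walk.

Let $\mathcal W$ be a set of closed walks of length $\ell$ from block $o$, with total weight $W=\sum_{w\in\mathcal W}M(w)$. Suppose that all but $f$ of the $\ell$ steps are prescribed, as ordered pairs of blocks, and sum over the compatible walks of $\mathcal W$ the product of $M$ over the $f$ free steps. We call $\mathcal W$ *$\Lambda$-spread* if this sum is always at most $\Lambda^f$.

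Put $Y_{ij}=\theta_{rs}(A_{ij}-p_{rs})$, and multiply it by $\sigma_{rs}$ if the pattern is given. For distinct $i,j\in o$, let

$$
T_{ij}=\sum_\gamma\prod_{e\in\gamma}Y_e,
$$

where $\gamma$ runs over the self-avoiding paths from $i$ to $j$ whose block sequence belongs to $\mathcal W$. Set $T_{ii}=0$.

**Lemma 1.** *Suppose that the walks of $\mathcal W$ are even, or that $\sigma$ is given. Let $\mathcal W$ be $\Lambda$-spread, with $\Lambda\ge1+\varepsilon/2$, $\Lambda^\ell\ge n$, $W\ge c\Lambda^\ell$ and $\ell=o(\sqrt n)$. Then*

$$
\mathbb E[T_{ij}x_ix_j]=(1-o(1))\frac Wn,\qquad \mathbb ET_{ij}^2\le C\frac{W^2}{n^2},\qquad \mathrm{Var}(x^\top Tx)=o(n^2W^2).
$$

*Proof.* For a path $\gamma$ from $i$ to $j$, put $\hat Y_\gamma=x_ix_j\prod_{e\in\gamma} Y_e$. The labels telescope and the signs cancel, so

$$
\mathbb E[\hat Y_\gamma\mid x,\sigma]=\prod_{e\in\gamma}\frac{M_e}{n}.
$$

Each walk is the block sequence of $(1-O(\ell^2/n))n^{\ell-1}$ paths from $i$ to $j$. This gives the mean.

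Next, $\mathbb E[Y_e^2\mid x,\sigma]=(M_e/n)[1-p_e+(1-2p_e)\theta_eh_e]$. The common edges of two paths form a forest, on which the $h_e$ are independent uniform signs. Hence

$$
0\le\mathbb E[\hat Y_\gamma\hat Y_{\gamma'}]\le\prod_{e\in\gamma\cup\gamma'}\frac{M_e}{n}. \tag{2}
$$

Fix $\gamma$. Suppose that $\gamma\cap\gamma'$ consists of $u\ge1$ subpaths, possibly single nodes, with $a$ edges in total. Each subpath is specified by its length and by at most $2(\ell+1)^2$ choices of positions and direction. The remaining $\ell+1-a-u$ nodes and $\ell-a$ edges of $\gamma'$ contribute at most $n^{1-u}\Lambda^{\ell-a}$, because $\mathcal W$ is spread. The sums over the lengths are geometric. Therefore

$$
\sum_{\gamma'\text{ with }u\text{ subpaths}}\ \prod_{e\in\gamma'\setminus\gamma}\frac{M_e}n\le n\Lambda^\ell\left(\frac{C\ell^2}{n}\right)^u. \tag{3}
$$

Edge-disjoint paths are uncorrelated, since they are conditionally independent and have constant conditional means. Summing Eq. (3) over $u\ge1$ and over $\gamma$ gives $\mathrm{Var}(x^\top Tx)\le nW\cdot C\ell^2\Lambda^\ell=o(n^2W^2)$.

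If $\gamma'\ne\gamma$ has the same endpoints as $\gamma$, then $u\ge2$, and the two subpaths containing the endpoints are determined by their lengths. This saves a factor $\ell^4$ in Eq. (3). Thus $\mathbb ET_{ij}^2\le(W/n)(1+C\Lambda^\ell/n)\le C'W^2/n^2$. ∎

### B. Evaluation and rounding

Color the nodes at random with $\ell+1$ colors. Keep only the paths whose nodes have distinct colors, and divide by the probability of this event, which is at least $e^{-\ell-1}$. For the families used below, this unbiased estimate of $T$ is computed by dynamic programming over sets of colors [14].

Let $\hat T$ be the average over $\lceil ne^{\ell+1}\rceil$ colorings. The terms in Eq. (2) are nonnegative, so $\mathbb E(\hat T_{ij}-T_{ij})^2\le\mathbb ET_{ij}^2/n$. By Lemma 1, with probability at least $1-\delta/4$,

$$
x^\top\hat Tx\ge nW/2,\qquad\|\hat T\|_F\le C_\delta W.
$$

Let $v=\hat Tz$, with $z$ a standard Gaussian vector. Given $\hat T$, the product $v\cdot x$ is Gaussian with standard deviation at least $\sqrt nW/2$, and $\|v\|^2$ has mean $\|\hat T\|_F^2$. So $|v\cdot x|\ge c\sqrt n\|v\|$ with probability at least $1-\delta/2$, for some $c=c(\delta)$.

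Rescale so that $\|v\|^2=n$, and set to zero the entries exceeding $2/c$ in modulus. This changes $v\cdot x$ by at most $cn/2$. Independent signs $y_i$ with means $cv_i/2$ then satisfy $|y\cdot x|\ge c^2n/4-o(n)$ with high probability. Thus block $o$ is split.

### C. Walks on the cover

*Proof of Theorem 1.* Choose constants $R$ and $\eta>0$ such that

$$
(1+\varepsilon)(1-\eta)^R\frac R{R+1}\ge1+\frac\varepsilon2.
$$

Root each tree of the cover. For $j=0,\dots,R$, delete from $\tilde M$ the links that join a depth congruent to $j$ modulo $R+1$ to the next depth. The average of these $R+1$ operators dominates $\frac R{R+1}\tilde M$ entrywise, and each is a direct sum of trees of height at most $R$. Hence some ball of radius $R$ in the cover has norm at least $\rho R/(R+1)$. There are at most $B$ different balls, each of size $B^{O(1)}$, so we can find it.

Root this ball at its center. While some branch below the root has norm greater than $1-\eta$ times that of the current tree, pass to that branch. After at most $R$ moves we reach a rooted tree $U$ whose matrix $M_U$ has norm $\Lambda\ge1+\varepsilon/2$, and whose branches have norm at most $(1-\eta)\Lambda$.

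Let $\phi$ be the unit Perron vector of $M_U$, with value $\phi_0$ at the root. Off the root it equals $\phi_0(\Lambda-M')^{-1}b$, where $M'$ is the matrix of the branches and $b$ is the off-diagonal part of the root's column. Since $\|b\|\le\Lambda$, we obtain $\phi_0^2\ge\eta^2/(1+\eta^2)$.

Let $o$ be the block under the root, and let $\ell$ be the least even integer with $(1+\varepsilon/2)^\ell\ge n$. Let $\mathcal W$ consist of the projections of the closed walks of length $\ell$ from the root of $U$. They are even because $U$ is a tree, and distinct because lifts are unique. As $\ell$ is even, $W\ge\phi_0^2\Lambda^\ell$.

A prescribed step acts on $U$ by a $0/1$ matrix with at most one nonzero entry in each row and column, and so has norm at most one. A free step acts by $M_U$. The sum in the definition of spread is an entry of a product of these matrices, so $\mathcal W$ is $\Lambda$-spread.

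Lemma 1 now gives $\mathrm{Corr}_\ell(o)\ge c$. The dynamic program tracks a node, a vertex of $U$ and a set of colors, and runs in polynomial time. ∎

*Proof of Theorem 3(b,c).* For (c), let $M_\tau$ be $M_S$ with independent uniform signs $\tau$ on its links. For (b), let $S$ be the set of all blocks, put $m=0$, and take $\tau\equiv1$. For even $\ell$ define

$$
\Lambda^\ell=\max_r\mathbb E_\tau(M_\tau^\ell)_{rr}\ge\frac{\|M_S\|^\ell}{2^m|S|},
$$

and let $o$ attain the maximum. A suitable $\ell=O(m+\ln|S|+\ln n)$ gives $\Lambda\ge1+\varepsilon/2$ and $\Lambda^\ell\ge n$.

Let $\mathcal W$ consist of the closed walks of length $\ell$ from $o$ in $S$, restricted to the even ones in case (c). Then $W=\Lambda^\ell$. For $1\le j\le\ell$, the spectral theorem and Jensen's inequality give

$$
|(M_\tau^j)_{ab}|^{\ell/j}\le\big[(M_\tau^\ell)_{aa}(M_\tau^\ell)_{bb}\big]^{1/2}.
$$

Thus $(M_\tau^j)_{ab}$ has $L^{\ell/j}$ norm at most $\Lambda^j$. If the free steps form runs of lengths $j_1,j_2,\dots$, their total weight is at most $\mathbb E_\tau\prod_i|(M_\tau^{j_i})_{a_ib_i}|$. By Hölder's inequality this is at most $\Lambda^{\sum_i j_i}$, so $\mathcal W$ is $\Lambda$-spread.

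Lemma 1 applies. Evenness is imposed by averaging the dynamic program over the $2^m$ choices of $\tau$. The total time is $2^me^{O(\ell)}N^{O(1)}$. ∎

## IV. Failure of low-degree polynomials

We now prove Theorem 2. Write $t=x_1x_2$. We may assume that $K^C\le n$, since the claim is otherwise trivial.

In case (i), put $g=\lceil C_1\ln K\rceil$, with $C_1$ chosen below, and call a link *hidden* if it lies on no cycle of length at most $g$. In case (ii), all links are hidden. We condition on the signs of the links that are not hidden. By the Cauchy–Schwarz inequality, a bound on $\mathrm{Corr}_K$ that holds for every such conditioning also holds without it.

### A. A dual bound

For sets $\alpha,\beta$ of node pairs with positive densities, put $A^\alpha=\prod_{e\in\alpha}A_e$ and

$$
\psi(\alpha)=\mathbb E[t\mid A^\alpha=1]=\frac{\mathbb E\big[t\prod_{e\in\alpha}(1+\theta_eh_e)\big]}{\mathbb E\prod_{e\in\alpha}(1+\theta_eh_e)},\qquad
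\kappa(\beta)=\sum_{\alpha\subseteq\beta}(-1)^{|\beta\setminus\alpha|}\psi(\alpha). \tag{4}
$$

Define

$$
V=\sum_{|\beta|\le K}\kappa(\beta)\prod_{e\in\beta}\frac{A_e-\pi_e}{1-\pi_e}.
$$

Given $x$ and $\sigma$, the product of $A^\alpha$ with the term indexed by $\beta$ has mean $\kappa(\beta)\prod_{e\in\alpha}\pi_e$ if $\beta\subseteq\alpha$, and mean zero otherwise. For $|\alpha|\le K$, Möbius inversion therefore gives

$$
\mathbb E[A^\alpha V]=\psi(\alpha)\,\mathbb EA^\alpha=\mathbb E[A^\alpha t].
$$

Hence $\mathbb E[ft]=\mathbb E[fV]$ whenever $\deg f\le K$. The terms of $V$ are orthogonal, so

$$
\mathrm{Corr}_K(o)^2\le\mathbb EV^2\le\sum_{|\beta|\le K}\frac{\kappa(\beta)^2\,\mathbb EA^\beta}{(1-2p_{\max})^{|\beta|}}. \tag{5}
$$

### B. Strands

Call a set of pairs *neutral* if the product of its $h_e$ is constant, and *informative* if that product is $\pm t$. In both cases each hidden link is used an even number of times, and each node other than $1,2$ has even degree. When the products in Eq. (4) are expanded, only informative sets contribute to the numerator, and only neutral sets to the denominator.

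Suppose that $\kappa(\beta)\ne0$. Then $\psi$ is not identically zero on the subsets of $\beta$, and it depends on every pair of $\beta$. It follows that:

- nodes $1$ and $2$ lie in one component of $\beta$;
- every pair of $\beta$ has $\theta_e>0$ and belongs to a neutral or informative subset of $\beta$;
- every node of $\beta$ other than $1,2$ has degree at least two.

The *junctions* of $\beta$ are the nodes $1,2$ and all nodes of degree at least three. They cut $\beta$ into $q=q_0+q_1$ *strands*. Of these, $q_0\ge1$ run from a junction to a junction. The other $q_1$ are *rings*, that is, cycle components without junctions.

For a strand $a$, let $\theta_a$ and $h_a$ be the products of $\theta_e$ and $h_e$ along it. Neutral and informative subsets of $\beta$ are unions of strands. So if $I$ is the set of strands entirely contained in $\alpha\subseteq\beta$, then $\psi(\alpha)=\Psi(J\mathbf 1_I)$, where

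$$
\Psi(u)=\frac{\mathbb E\big[t\,e^{\sum_au_ah_a}\big]}{\mathbb E\,e^{\sum_au_ah_a}},\qquad J_a=\operatorname{artanh}\theta_a\le\frac{\theta_a}{1-\theta_*^2}.
$$

The alternating sum over the proper subsets of one strand equals $-1$. Therefore

$$
\kappa(\beta)=\sum_I(-1)^{q-|I|}\Psi(J\mathbf 1_I)=\int_{\prod_a[0,J_a]}\partial_1\cdots\partial_q\Psi(u)\,du. \tag{6}
$$

The integrand is a joint cumulant of $q+1$ signs, so its modulus is at most $(q+1)^{q+1}$. Also $\mathbb EA^\beta=\prod_ep_e\cdot\mathbb E\prod_a(1+\theta_ah_a)\le2^q\prod_ep_e$. We conclude that

$$
\kappa(\beta)^2\,\mathbb EA^\beta\le K^{O(q)}\prod_{e\in\beta}\frac{M_e}n. \tag{7}
$$

The loss is per strand and not per edge. This is what keeps the threshold sharp.

If there are $v$ junctions, counting degrees gives $2q_0\ge3(v-2)+2$. Once the blocks of the nodes are fixed, the choices of nodes and the factors $1/n$ in Eq. (7) together contribute at most

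$$
n^{v-2-q_0}\le n^{-(q_0+2)/3}. \tag{8}
$$

There are $K^{O(q_0)}$ ways of attaching strands to junctions. It remains to sum over the walks to which the strands project.

### C. Lifting to the cover

Let $\eta_1,\dots,\eta_q$ be the reductions of these walks, and let $F\subseteq\Gamma$ be their union. Reduction preserves the parity with which each link is used.

A ring can be started so that its reduction stays reduced when read cyclically, and it can be started at any chosen position of this cyclic reduction. This is because the lift of a walk to the cover visits every vertex on the lift of its reduction. We always start rings in this way.

A *mark* is a block that has degree at least three in $F$, or is an endpoint of a non-ring walk. We claim that the list $(\eta_a)$ can be taken to be *admissible*, meaning that its total length $L$ is at most $K$ and that:

1. $F$ is connected, and $o$ is an endpoint of a non-ring walk.
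2. Every hidden link of $F$ is crossed at least twice in total.
3. Each ring walk is closed and cyclically reduced, crosses some hidden link an odd number of times, and starts at a mark.

To prove this, suppose that $\beta$ splits into node-disjoint parts $\beta_1\ni1,2$ and $\beta_2\ne\emptyset$, such that no hidden link is used an odd number of times by a strand of each part. Then the $h_a$ of $\beta_2$ are independent of $t$ and the $h_a$ of $\beta_1$ taken together, and Eq. (6) vanishes. This shows that $F$ is connected, and that each ring crosses some hidden link an odd number of times.

A ring walk without a mark would be a whole component of $F$ not containing $o$. So each ring can be started at a mark. Finally, suppose that a hidden link were crossed only once in total. Exactly one strand would then use it an odd number of times, and that strand would belong to no neutral or informative set. The claim follows.

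We now use the hypothesis $\rho\le1-\varepsilon$. On the cover, set

$$
G=\sum_{j\ge0}\Big(\frac{\tilde M}{1-\varepsilon/2}\Big)^j .
$$

This operator is positive definite, with $\|G\|\le2/\varepsilon$ and $G_{aa}\ge1$. For a link $e$ with lift $ab$, define $\zeta_e=G_{ab}/\sqrt{G_{aa}G_{bb}}$, which does not depend on the lift.

On a tree, $G_{ac}=G_{ab}G_{bc}/G_{bb}$ whenever $b$ lies between $a$ and $c$. So if a reduced walk $\eta$ lifts to the path from $a$ to $c$, then $G_{ac}=\sqrt{G_{aa}G_{cc}}\,\zeta(\eta)$, where $\zeta(\eta)$ is the product of $\zeta_e$ over its steps. It follows that

$$
\zeta_e\le\min(1,4M_e/\varepsilon),\qquad\sum_{\eta\text{ reduced, from }r}\zeta(\eta)^2\le4/\varepsilon^2\quad\text{for every }r. \tag{9}
$$

The bound $4M_e/\varepsilon$ is obtained by cutting a walk from $a$ to $b$ at its first crossing of $ab$.

Put $\xi=1-\varepsilon/4$. For large $n$ we have $(1-2p_{\max})^{-1}\le\xi/(1-\varepsilon/2)$. The walks $w$ with a given reduction $\eta$ therefore satisfy

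$$
\sum_w\frac{M(w)}{(1-2p_{\max})^{|w|}}\le\frac2\varepsilon\,\xi^{|\eta|}\zeta(\eta).
$$

Combining this with Eqs. (5), (7) and (8), we obtain

$$
\mathrm{Corr}_K(o)^2\le\sum_{q_0\ge1,\ q_1\ge0}K^{C_0q}\,n^{-(q_0+2)/3}Z(q_0,q_1),\qquad
Z(q_0,q_1)=\sum_{\text{admissible}}\xi^L\prod_a\zeta(\eta_a). \tag{10}
$$

Here $q\le K$, and $C_0$ depends only on $\varepsilon$ and $\theta_*$.

Property 2 turns the weights $\zeta$ into $\zeta^2$, which are summable by Eq. (9). This is where the hidden signs act. Appendix A makes the step precise.

**Lemma 2.** *For every $C_2\ge1$ there is $C_3$ such that, for a suitable $C_1$ and all sufficiently large $C$ in Theorem 2,*

$$
Z(q_0,q_1)\le K^{C_3q_0-C_2q_1}.
$$

Take $C_2=C_0+1$. The sum over $q_1$ in Eq. (10) is then at most $2$. For large $C$ we have $K^{C_0+C_3}\le n^{1/3}/2$, so the sum over $q_0$ is at most twice its first term. Hence $\mathrm{Corr}_K(o)^2\le4K^{C_0+C_3}/n$, which proves Theorem 2. ∎

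## V. Regular block graphs and the resolution limit

Let $\Gamma$ be $D$-regular. On its links let $p_{rs}=\langle k\rangle/(nD)$ and $\theta_{rs}=\theta$, with $\theta\in(0,1)$ fixed, and let $p_{rs}=0$ elsewhere. By Kesten's formula for the norm of the regular tree [19],

$$
\lambda=\langle k\rangle\theta^2,\qquad\rho=\frac{2\sqrt{D-1}}D\,\langle k\rangle\theta^2.
$$

**Corollary.** *Let $B$ be of order $N^\nu$. Suppose that either $\Gamma$ is a uniformly random $D$-regular graph, with $D\ge3$ fixed and $0<\nu<1$, or $\Gamma$ is complete and $0<\nu<1/2$. Put $\lambda_D=D/(2\sqrt{D-1})$. With high probability over $\Gamma$, the following hold.*

1. *If $\lambda\le1-\varepsilon$, the average of $\mathrm{Corr}_\infty^2$ over the blocks tends to zero.*
2. *If $1+\varepsilon\le\lambda\le(1-\varepsilon)\lambda_D$, every block can be split in polynomial time when $\sigma$ is given. Without $\sigma$, exhaustive search achieves an average overlap bounded away from zero, with probability arbitrarily close to one. However, $\mathrm{Corr}_K(o)\le n^{-1/4}$ for $K=\lfloor N^c\rfloor$ and every block $o$.*
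3. *If $\lambda\ge(1+\varepsilon)\lambda_D$, every block can be split in polynomial time without $\sigma$.*

*Proof.* With high probability, every ball of radius $\lfloor\frac15\log_{D-1}B\rfloor$ in a random regular graph contains at most one cycle [20], and all nontrivial adjacency eigenvalues have modulus at most $2\sqrt{D-1}+o(1)$ [21]. For the complete graph, $\rho\le1$ implies $M_{rs}\le B^{-1/2}$. So Theorem 2 gives the bound on $\mathrm{Corr}_K$, and Theorem 3(a) gives part 1.

The cover is a homogeneous tree, so the tree $U$ of Theorem 1 can be rooted above any block. This gives part 3.

In both families the spectral gap gives $\lambda^\ell/B\le(M^\ell)_{rr}\le2\lambda^\ell/B$ for all $r$ and all even $\ell\ge C\ln B$. The proof of Theorem 3(b) then applies to every block, with $W\ge\Lambda^\ell/2$. The exhaustive search is analyzed in Appendix B. ∎

For the complete block graph, $\lambda_D\simeq\sqrt B/2$, and the threshold can be read as a limit on the number of blocks,

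$$
B^*\simeq4\theta^4\langle k\rangle^2. \tag{11}
$$

For large $B\le(1-\varepsilon)B^*$, every block can be split in polynomial time. For large $B\ge(1+\varepsilon)B^*$, polynomials of degree $\min(n,B)^c$ fail. This degree is superlogarithmic once $n$ and $B$ exceed a large enough power of $\ln N$. In a sparse network the limit for low-degree refinement is thus at most polylogarithmic in $N$. Exhaustive search, by contrast, reaches $N^\nu$ blocks for every $\nu<1/2$ as soon as $\lambda\ge1+\varepsilon$.

Two cases have no such gap. If the split affects only the edges inside each block, then $M$ is diagonal and $\rho=\lambda$. If $\Gamma$ is a large torus of fixed dimension, a box of side $R$ has norm $\lambda\cos[\pi/(R+1)]$, so Theorem 3(c) reaches the Kesten–Stigum threshold in polynomial time. In dimension at least two the torus has $\rho<\lambda$. Some restriction on the block graph, such as (i) or (ii), is therefore needed for hardness below $\rho=1$.

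## VI. Discussion

We have found the threshold for low-degree refinement of one level of a nested block model, for symmetric two-way splits over block graphs that are locally tree-like or have uniformly small weights. It is the Kesten–Stigum threshold of the universal cover, and a polynomial-time algorithm attains it. In the regular examples, the mixing pattern has no effect on the statistical threshold. Hiding it nevertheless multiplies the average degree that low-degree methods need by $D/(2\sqrt{D-1})$. The upper level of the hierarchy thus serves as more than a prior, since its cycles determine how much of the signal these methods can reach.

The results have three limitations. First, Theorem 2 is an unconditional statement about polynomials, but only evidence about running times, and low-degree predictions are known to fail for some specially constructed problems [22]. Second, we treated only blocks of equal size, split symmetrically in two. Third, we have not determined the threshold for general block graphs with many short cycles and weights that are not small. There, Theorems 1 and 3(c) give sufficient conditions only.

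## Appendix A: Counting reduced walks

We prove Lemma 2.

**Case (i).** Call a step *fresh* if it is the first crossing of a hidden link. By property 2 and $\zeta_e\le1$, we may charge $\zeta_e^2$ to each fresh step and $1$ to every other step.

Since $F$ is connected, the walks can be ordered so that each contains $o$ or a block visited earlier. Cut each walk at such a block. This gives $2q$ reduced walks, each starting at a known block. The order, the starting points and the lengths take at most $K^q(K+1)^{4q}$ values. Divide these walks into windows of at most $g'=\lfloor g/2\rfloor$ steps. There are at most $2q+L/g'$ windows.

Fix everything before a given window, and let $a$ be its first block. Let $b$ be the block reached by its last step that is not fresh, with $b=a$ if there is none. That step is of one of three kinds.

- Its link was crossed before the window. Then $b$ is one of at most $K+1$ visited blocks.
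- Its link lies on a cycle of length at most $g$. That cycle lies in the ball of radius $g$ about $a$, and so is the unique cycle of this ball.
- Its link is hidden and was crossed earlier in the same window. A reduced walk can do this only by going around the cycle of the ball and returning along the path from $a$ to that cycle. So $b$ lies on this path.

Thus $b$ has at most $K+2g+2$ possible values. In a graph with at most one cycle, a reduced walk from $a$ to $b$ is determined by its signed number of crossings of a fixed link of the cycle. This leaves at most $g+1$ choices. The rest of the window is fresh, and its total charge is at most $4/\varepsilon^2$ by Eq. (9). For large $K$, each window therefore contributes at most $K^3$.

The links that a closed walk crosses an odd number of times form a union of cycles. By property 3, each ring walk then contains a cycle through a hidden link, so $L\ge gq_1$. Choose $C_1$ so that $K^{3/g'}\le\xi^{-1/2}$ and $\xi^{g/2}\le K^{-12-C_2}$. Then

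$$
Z\le K^{12q}\max_{L\ge gq_1}\big(K^{3/g'}\xi\big)^L\le K^{12q_0-C_2q_1}.
$$

**Case (ii).** Here $\zeta_e\le z=4K^{-C}/\varepsilon$ for every link. Let $\chi$ be the number of independent cycles of $F$.

Every unmarked block has degree two in $F$, so the marks cut $F$ into some number $b$ of arcs. There are $b+1-\chi$ marks, and at most $2q_0$ of them have degree below three. Counting degrees gives $b\le3\chi+6q_0$.

Each walk is a concatenation of whole arcs, and each arc is crossed at least twice. Write the total number of arc crossings as $2b+y$, and put $j=2\chi+y$. Each ring crosses at least one arc, so

$$
q_1\le2b+y\le3j+12q_0.
$$

The *shape* of the list consists of the incidences and lengths of the arcs, together with the itinerary of each walk. It is described by $O(j+q_0)$ integers of size $O(K)$.

Given the shape, fix a spanning tree of $F$. Each of the $\chi$ links outside it contributes at most $z^2$, and each of the $y$ surplus crossings at most $z$. The tree is a union of at most $2b$ paths that can be explored in turn from $o$. By Eq. (9), the sum over each path contributes at most $4/\varepsilon^2$. For some $C_4=C_4(\varepsilon)$ we obtain

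$$
Z\le\sum_{j\ge\max(0,\ q_1/3-4q_0)}K^{C_4(j+q_0)}z^j\le2K^{(C_4+12C_2)q_0-C_2q_1},
$$

once $C$ is so large that $z\le K^{-C_4-3C_2}$. ∎

## Appendix B: The statistical threshold

**Proof of Theorem 3(a).** Fix $\sigma$. For each pair $i<j$ in a common block, add the observation $\sqrt{u/n}\,x_ix_j$ plus independent standard Gaussian noise. Let $P_u$ be the law of all observations. Let $Q$ be their law when $\theta\equiv0$ and $u=0$, and put $\Phi(u)=D(P_u\|Q)$.

For a Gaussian channel, the derivative of the mutual information in the signal-to-noise ratio is half the minimum mean square error [23]. Hence

$$
\Phi'(u)=\frac1{2n}\sum_r\sum_{i<j\in r}\mathbb E\big(\mathbb E[x_ix_j\mid\text{observations}]\big)^2\ge\frac{n-1}4\sum_r\mathrm{Corr}_\infty(r)^2.
$$

Take $u=\varepsilon/2$, and let $H_{rs}=M_{rs}/(1-p_{rs})+u\delta_{rs}$. For large $n$ we have $\|H\|\le1-\varepsilon/3$. For two independent labelings, put $X_r=n^{-1/2}\sum_{i\in r}x_ix_i'$. Expanding the square of the likelihood ratio and using $1+a\le e^a$ gives

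$$
e^{\Phi(u)}\le\mathbb E_Q\Big(\frac{dP_u}{dQ}\Big)^2\le\mathbb E\,e^{X^\top HX/2}\le(1-\|H\|)^{-B/2}.
$$

The last step holds because the $X_r$ are independent and $1$-subgaussian. Since $\Phi(0)\ge0$, integrating the lower bound on $\Phi'$ proves the claim. ∎

**Exhaustive search in the Corollary.** Let $m=BD/2$ and $p=\langle k\rangle/(nD)$. In both families $D=o(n)$, so $pn^2\to\infty$. For a labeling $y$, let $\mu_r=n^{-1}\sum_{i\in r}x_iy_i$. The average overlap is $B^{-1}\sum_r|\mu_r|$.

Hold out each node pair independently with probability $u=\varepsilon/(2+2\varepsilon)$. Setting the held-out entries to zero gives a sample of the same model with $\lambda\ge1+\varepsilon/2$. For each of the $2^m$ patterns, run the known-pattern algorithm on every block of this sample.

For the true pattern, Markov's inequality shows that three quarters of the blocks have $|\mu_r|\ge c$, with probability as close to one as we wish if $c$ is small. In that case $\sum_{rs\in\Gamma}|\mu_r\mu_s|\ge c^2m/2$.

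Among the $2^m$ candidates, select one that maximizes

$$
\sum_{rs\in\Gamma}\Big|\sum_{\substack{i\in r,\ j\in s\\ \text{held out}}}(A_{ij}-p)y_iy_j\Big|. \tag{12}
$$

Write $A_{ij}-p=p\theta h_{ij}+(A_{ij}-\pi_{ij})$. By Hoeffding's inequality for the held-out set and a union bound over labelings, with high probability the first part contributes $p\theta\sigma_{rs}[un^2\mu_r\mu_s+O(n^{3/2})]$ to each inner sum, uniformly in $y$ and in the link.

For the second part, condition on $x$, $\sigma$, the held-out set and the candidates. The sum of the moduli of its contributions is a maximum of $2^m$ sums of independent, bounded, centered terms. Each sum has variance at most $2pn^2m$. Bernstein's inequality and a union bound over $4^m$ choices show that this maximum is $o(pn^2m)$ for all candidates at once, with high probability.

Expression (12) therefore equals $u\theta pn^2\big[\sum_{rs\in\Gamma}|\mu_r\mu_s|+o(m)\big]$. The selected candidate satisfies

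$$
B^{-1}\sum_r|\mu_r|\ge m^{-1}\sum_{rs\in\Gamma}|\mu_r\mu_s|\ge c^2/3.\qquad∎
$$
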